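\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,fullpage}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\SetKwInput{kwInit}{Initialization}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}[section]
\newtheorem*{theoremnn}{Theorem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Rset}{\mathbb{R}}
\newcommand{\Xset}{\mathbb{X}}
\newcommand{\CVaR}{\mathrm{CVaR}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\PCVaR}{\mathcal{P}^{\mathrm{CVaR}}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\ve}{\varepsilon}

\title{Risk Aversion at the Risk-Neutral Rate: Conditional Value at Risk of Piecewise Concave Losses under Log-Concave Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

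\begin{abstract}
We study the number of loss evaluations needed to estimate and optimize conditional value at risk (CVaR). With independent samples, this number grows as the reciprocal of the tail probability. We show that the growth can be avoided when the uncertainty has a known log-concave law, each loss is a maximum of a fixed number of separately accessible Lipschitz functions that are concave in the uncertainty, and the algorithm chooses where to call a first-order oracle. Only oracle calls are counted. Let $B$ bound the risk premium of all losses with the given Lipschitz constant. We estimate CVaR within $\ve$ using $\tO(B^2/\ve^2)$ calls, with no other dependence on the risk level and none on the dimension. This is optimal up to logarithms, since estimating a mean can already require that many calls. Convex programs with CVaR objective and constraints are solved at the same rate times a polynomial in the numbers of decision variables and constraints, or with $\tO(\ve^{-4})$ calls regardless of the dimensions of the decision and the uncertainty. For bounded uncertainty, the bounds are uniform over all risk levels, including the robust limit. The main tool is an estimator of log-partition functions whose cost does not depend on the temperature.
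\end{abstract}

\section{Introduction}
\label{sec:intro}

We consider the risk-sensitive convex program
\begin{equation}
\begin{aligned}
\PCVaR:\quad
&\underset{x\in\Xset}{\text{minimize}} && F(x):=\CVaR_\alpha[f(x,\omega)],\\
&\text{subject to} && G^i(x):=\CVaR_{\beta^i}[g^i(x,\omega)]\le 0,\quad i=1,\dots,m,
\end{aligned}
\end{equation}
where $\Xset\subset\Rset^n$ is convex, the losses are convex in $x$, and $\omega\in\Rset^d$ has law $P$. For $\beta\in[0,1)$, the formula of Rockafellar and Uryasev \cite{RU} and its dual read
\begin{equation}
\CVaR_\beta[y]=\inf_{u\in\Rset}\Big\{u+\frac{\E[y-u]^+}{1-\beta}\Big\}=\max\Big\{\E_Q\,y:\ Q\le \frac{P}{1-\beta}\Big\},
\label{eq:RU}
\end{equation}
with $Q$ ranging over probability measures. Let $\tau$ be the smallest of $1-\alpha,1-\beta^1,\dots,1-\beta^m$. When $\tau=1$, $\PCVaR$ is a risk-neutral stochastic program. As the levels approach one, it turns into a robust program.

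Madavan and Bose \cite{MB} asked what risk aversion costs computationally. The sample complexity bound for their primal-dual method grows as $(1-\alpha)^{-2}\ve^{-2}$ for accuracy $\ve$, and they conclude that a modeler must weigh risk aversion against computation. For unconstrained problems, Levy et al.\ \cite{LCDS} show that the optimal number of independent samples is of order $\tau^{-1}\ve^{-2}$, up to logarithms. Both bounds diverge in the robust limit. Yet the robust program itself is easy when the losses are concave in $\omega$: first-order methods that move $\omega$ as well as $x$ solve it in $O(\ve^{-2})$ iterations \cite{BHKM,HK}. The two ends of the family thus have the same complexity. Are the problems between them any harder?

We answer this question when $P$ is a known log-concave law and the algorithm may choose its scenarios, as it does in robust optimization. We allow losses that are maxima of $J$ functions concave in $\omega$. This class is standard in distributionally robust optimization \cite{EK}. It includes joint linear constraints, and also the positive part of an affine function on a hypercube, which \cite{MB} uses to motivate sampling. The relevant scale of the problem is
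\[
B=(\text{Lipschitz constant in }\omega)\times R,
\]
where $R$ bounds the risk premium $\CVaR[\phi]-\E\phi$ of every $1$-Lipschitz $\phi$ at tail probability $\min\{\tau,1/e\}$. The diameter of the support of $P$ is a valid $R$ for every $\tau$. For fixed $J$, we prove that CVaR can be estimated within $\ve$ from $\tO(B^2/\ve^2)$ first-order oracle calls. The risk level enters only through $B$, and $d$ does not enter. This is the plain Monte Carlo rate for a mean, and we show that it cannot be improved even for a mean. The same rate holds for $\PCVaR$ with Lipschitz losses on a compact $\Xset$, for fixed $n$ and $m$. Operations that involve only the known law $P$ are not counted, so our results concern oracle complexity and not running time.

The usual remedy for small $\tau$ is importance sampling. Adaptive schemes for CVaR go back to Bardou et al.\ \cite{BFP}; see \cite{AKLMU,LM} for recent work on optimization under extreme risk. Deo et al.\ \cite{DMS} obtain a sample complexity that grows more slowly than every power of $1/\tau$. Their assumptions on the losses differ from ours, and their guarantee is asymptotic for a fixed problem. Nemirovski and Shapiro \cite{NS} use inflated scenarios to enforce bi-affine chance constraints with sample sizes polynomial in $\log(1/\tau)$, at the price of conservatism. General log-concave integration \cite{LV} applies to our tail events, at a cost polynomial in $d$. We know of no earlier bound for this class that is uniform in both the risk level and the dimension.

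In Section \ref{sec:ent}, we treat the entropic risk $\frac1s\log\E e^{sh}$ of a concave function $h$, and estimate it at the Monte Carlo rate uniformly in $s$. In Section \ref{sec:cvar}, we use this estimator to evaluate CVaR and to solve $\PCVaR$. That section also gives an $\tO(\ve^{-4})$ bound for $\PCVaR$ that is free of $n$, and closes with examples showing that log-concavity, concavity and the choice of scenarios are each needed. Section \ref{sec:conc} lists what remains open.

\section{Algorithm for entropic risk and its analysis}
\label{sec:ent}

For a convex function $V$ and $s>0$, define
\[
\Psi(s):=-\log\E_Pe^{-sV},\qquad \pi_s:=e^{\Psi(s)-sV}P .
\]
Thus $-\Psi(s)/s$ is the entropic risk of $-V$. We write $\|\cdot\|$ for the Euclidean norm, $W_p$ for the Wasserstein distances, $\KL$ for relative entropy, and $\xi$ for an independent standard Gaussian vector. Subgradients $\nabla V$ are measurable selections. The letter $C$ denotes absolute constants that may change from line to line.

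\begin{assumption}\ \label{as:ent}
\begin{enumerate}[label=(\alph*)]
\item $P$ has a known density $e^{-U}$ on $\Rset^d$, with $U$ convex and $\nabla U$ Lipschitz.
\item $V$ is convex and $1$-Lipschitz. An oracle call at $\omega$ returns $V(\omega)$ and $\nabla V(\omega)$.
\item A number $r$ is known such that $W_2(P,\pi_s)\le r$ and $\mathrm{Var}_P(V)\le r^2$.
\end{enumerate}
\end{assumption}

The Lipschitz constant of $\nabla U$ appears in none of our bounds. For a law $Q$, let
\[
Q^{t,y}\propto e^{-t\|\omega-y\|^2/2}\,Q
\]
be the conditional law of $\omega\sim Q$ given $\omega+\xi/\sqrt t=y$. Algorithm \ref{alg:ent} recovers $\Psi(s)$ from the distances
\[
A(t,y):=\big\|\E_{\pi_s^{t,y}}[\omega]-\E_{P^{t,y}}[\omega]\big\| .
\]
It uses lower estimates $\hat A_0=0,\hat A_1,\hat A_2,\dots$ of $A$, which are constructed in step (b) of the proof below.

\begin{algorithm}
\kwInit{$t_0=s\ve/r^2$, $t_1=s/\ve$, $H=\log(t_1/t_0)$, $\bar k=\lceil\log_2(3rH/\ve)\rceil$.}
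\For{$k=1,\dots,\bar k$}{
Estimate within $\ve/(H\bar k)$ the mean of $\frac ts\big(\hat A_k(t,Y)^2-\hat A_{k-1}(t,Y)^2\big)$, where $\log t$ is uniform on $[\log t_0,\log t_1]$ and $Y=\omega+\xi/\sqrt t$ with $\omega\sim P$. Call the estimate $\hat z_k$.
}
Estimate $\E_PV$ within $\ve$. Call the estimate $\hat v$.

Return $\hat\Psi=s\big(\hat v-\frac H2\sum_k\hat z_k\big)$.
\caption{Multilevel estimator of $\Psi(s)$.}
\label{alg:ent}
\end{algorithm}

Means are always estimated by the median of means. For variance at most $\sigma^2$, error $\ve$ and failure probability $\theta$, this takes $O((1+\sigma^2/\ve^2)\log(1/\theta))$ draws. Every subroutine in the paper has a cost polylogarithmic in its failure probability $\theta$, and is stopped if it exceeds its stated budget. We choose $\theta$ small enough for a union bound over all invocations. We then analyze the ideal run in which all estimates meet their tolerances and all samplers with total variation error $\theta$ are exact. The actual run can be coupled to agree with it with the required probability.

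\begin{theorem}[Complexity of entropic risk]
\label{thm:ent}
Suppose Assumption \ref{as:ent} holds, $0<\ve\le r/2$ and $0<\delta\le1/3$. For every $s>0$, Algorithm \ref{alg:ent} satisfies $|\hat\Psi-\Psi(s)|\le3s\ve$ with probability at least $1-\delta$, and makes at most
\[
C\,\frac{r^2}{\ve^2}\,\log^{C}\Big(\frac{r}{\ve\delta}\Big)
\]
oracle calls.
\end{theorem}

Earlier estimators of log-concave normalizing constants \cite{LV,BDM,GLL} anneal through a sequence of laws, and their costs are polynomial in $d$. Closest to ours is that of Ge et al.\ \cite{GLL}, which combines Langevin dynamics with the multilevel Monte Carlo method of Giles \cite{Giles}. There the whole potential is unknown and a small absolute error in $\Psi$ is sought, which makes a dependence on $d$ unavoidable. For Lipschitz tilts of a strongly log-concave law, Gopi et al.\ \cite{GoLL} draw one sample with about $s^2$ calls. That cost is too high for us, because CVaR requires $s$ as large as $\log(1/\tau)/\ve$. Algorithm \ref{alg:ent} never samples from $\pi_s$. It needs only conditional means, which couplings estimate cheaply. Its inner estimator resembles the estimator of proximal points of Asi et al.\ \cite{ACJJS}, and its use of gradients at random times is in the spirit of \cite{SL}.

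\subsection{Proof of Theorem \ref{thm:ent}}

The proof has three steps.
\begin{enumerate}[label=(\alph*)]
\item We express $\Psi(s)$ through an average of $A^2$, and bound $\E A^2$.
\item We estimate $A(t,y)$ within $2^{-k}s/t$ using about $4^k$ calls.
\item We combine the levels $k$.
\end{enumerate}
We use two standard properties of a $t$-strongly log-concave law $\mu$, such as $P^{t,y}$ or $\pi_s^{t,y}$. If $\phi$ is $b$-Lipschitz, then (see \cite{BGL})
\begin{equation}
\log\E_\mu e^{\phi-\E_\mu\phi}\le b^2/(2t).
\label{eq:subg}
\end{equation}
If $\phi$ is also convex and $\mu'\propto e^{-\phi}\mu$, then
\begin{equation}
W_\infty(\mu,\mu')\le b/t .
\label{eq:winf}
\end{equation}
To see \eqref{eq:winf}, start the Langevin diffusions of $\mu$ and $\mu'$ at one point and drive them by one Brownian motion. Their distance $\Delta$ satisfies $\dot\Delta\le-t\Delta+b$, and their laws converge to $\mu$ and $\mu'$. The diffusions we use have monotone drifts that are bounded perturbations of Lipschitz ones, so they have unique strong solutions.

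We also need the following identity of Verd\'u \cite{Verdu}, which we state for the pair $P,\pi_s$.

\begin{theoremnn}[Mismatched estimation]
Let $\mathcal K(t):=\KL\big(P*N(0,I/t)\,\|\,\pi_s*N(0,I/t)\big)$. Then, with $\omega\sim P$,
\[
\mathcal K(t_1)-\mathcal K(t_0)=\frac12\int_{t_0}^{t_1}\E\,A\big(t,\omega+\xi/\sqrt t\big)^2\,dt\qquad(0<t_0<t_1).
\]
\end{theoremnn}

\noindent\emph{$\bullet$ Step (a) -- A formula for $\Psi(s)$.}
By definition, $\KL(P\|\pi_s)=s\E_PV-\Psi(s)$. Joint convexity of relative entropy, applied to an optimal coupling of $P$ and $\pi_s$, gives $\mathcal K(t)\le tr^2/2$. The chain rule and \eqref{eq:subg} give
\[
0\le \KL(P\|\pi_s)-\mathcal K(t)=\E\,\KL\big(P^{t,Y}\|\pi_s^{t,Y}\big)\le s^2/(2t).
\]
Now let $(t,Y)$ be random as in Algorithm \ref{alg:ent}, and put $A=A(t,Y)$ and $Z=tA^2/s$. The identity above says that $\mathcal K(t_1)-\mathcal K(t_0)=\frac12sH\,\E Z$. Since $t_0r^2/2+s^2/(2t_1)=s\ve$,
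\begin{equation}
\Big|\frac{\Psi(s)}s-\E_PV+\frac H2\E Z\Big|\le\ve .
\label{eq:formula}
\end{equation}
Moreover, $H=2\log(r/\ve)\ge1$, and integration by parts yields
\begin{equation}
\E A^2=\frac2H\int_{t_0}^{t_1}\frac{\mathcal K'(t)}t\,dt
\le\frac2H\Big(\frac{\mathcal K(t_1)}{t_1}+\int_{t_0}^{t_1}\frac{\mathcal K(t)}{t^2}\,dt\Big)\le\frac{1+H}{H}\,r^2\le2r^2 .
\label{eq:A2}
\end{equation}

\medskip
\noindent\emph{$\bullet$ Step (b) -- Estimating $A(t,y)$.}
Fix $(t,y)$. Put $\nu=s/t$ and $U_y(\omega)=U(\omega)+t\|\omega-y\|^2/2$. By \eqref{eq:winf}, $A(t,y)\le W_\infty(P^{t,y},\pi_s^{t,y})\le\nu$. Consider the following processes in a time variable $\sigma$. All start from one draw from $P^{t,y}$ and share one Brownian motion $\mathsf W$.
\begin{itemize}
\item $X^0$ solves $dX=-\nabla U_y(X)\,d\sigma+\sqrt2\,d\mathsf W$. It is stationary with law $P^{t,y}$.
\item For $j\ge1$, $X^j$ solves the same equation between the events of an independent Poisson process of rate $1/\eta_j$, where $\eta_j=4^{-j}/t$. At each event it jumps by $-\eta_js\nabla V(X^j)$.
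\item $X^\star$ solves the same equation with the additional drift $-s\nabla V(X^\star)$. It is used only in the analysis.
\end{itemize}
Only the jumps call the oracle. The Brownian motion cancels in $\Delta=X^j-X^\star$, so for $j\ge1$,
\[
\frac{d}{d\sigma}\E\|\Delta\|^2\le-2t\,\E\|\Delta\|^2-2s\,\E\big\langle\Delta,\nabla V(X^j)-\nabla V(X^\star)\big\rangle+\eta_js^2 .
\]
The inner product is nonnegative because $V$ is convex. Hence $\E\|\Delta\|^2\le\eta_js^2/(2t)$ at all times. Also $\|X^0-X^\star\|\le\nu$, as in the proof of \eqref{eq:winf}. Therefore
\begin{equation}
\E\|X^j-X^\star\|^2\le4^{-j}\nu^2\qquad(j\ge0).
\label{eq:strong}
\end{equation}

Fix $k\ge1$ and stop the processes at time $k/t$. The diffusion $X^\star$ contracts toward $\pi_s^{t,y}$ at rate $t$, so $\E X^\star$ is within $e^{-k}\nu$ of the mean of $\pi_s^{t,y}$. For each $j=1,\dots,k$, average $k4^{k-j}$ independent copies of $X^j-X^{j-1}$, and add the $k$ averages. The sum has mean $\E X^k-\E X^0$. By \eqref{eq:strong}, this is within $2\cdot2^{-k}\nu$ of the vector whose norm is $A(t,y)$. Since $\E\|X^j-X^{j-1}\|^2\le9\cdot4^{-j}\nu^2$, the total variance of the sum is at most $9\cdot4^{-k}\nu^2$. Its norm therefore estimates $A(t,y)$ with root mean square error at most $4\cdot2^{-k}\nu$. A path of $X^j$ has $k4^j$ jumps on average, so the expected number of calls is $O(k^34^k)$.

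Run this estimator with $k+5$ in place of $k$, and abort it at $16$ times its expected cost. Its error is at most $2^{-k}\nu/2$ with probability at least $7/8$. Take the median of $O(\log(1/\theta))$ runs, subtract $2^{-k}\nu/2$, and let $\hat A_k$ be the positive part. With probability at least $1-\theta$,
\begin{equation}
[A-2^{-k}\nu]^+\le\hat A_k\le A,
\label{eq:Ahat}
\end{equation}
at a cost of $O(k^34^k\log(1/\theta))$ calls. The choice $\hat A_0=0$ also satisfies \eqref{eq:Ahat}.

\medskip
\noindent\emph{$\bullet$ Step (c) -- Combining the levels.}
In the ideal run, $\hat A_k$ is replaced by its projection on the interval in \eqref{eq:Ahat}. Put $Z_k=\hat A_k^2/\nu$ and recall that $Z=A^2/\nu$. Because the estimate is one-sided,
\[
0\le Z-Z_k=\frac{(A-\hat A_k)(A+\hat A_k)}{\nu}\le2^{1-k}A .
\]
The parameters $s$ and $t$ have dropped out. By \eqref{eq:A2},
\[
\E(Z_k-Z_{k-1})^2\le32\cdot4^{-k}r^2,\qquad 0\le\E Z-\E Z_{\bar k}\le3r2^{-\bar k}\le\ve/H .
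\]
Up to logarithms, level $k$ needs $1+4^{-k}r^2/\ve^2$ draws of cost $4^k$ each. Since $4^{\bar k}\le36r^2H^2/\ve^2$, the total is $r^2/\ve^2$ up to logarithms, as is the cost of $\hat v$. Finally $|\sum_k\hat z_k-\E Z|\le2\ve/H$, and \eqref{eq:formula} gives $|\hat\Psi-\Psi(s)|\le3s\ve$. \qed

\section{Algorithm for $\PCVaR$ and its analysis}
\label{sec:cvar}

Write $g^0=f$ and $\beta^0=\alpha$, and let $L:=\max\{1,\log(1/\tau)\}$.

\begin{assumption}\ \label{as:cvar}
\begin{enumerate}[label=(\alph*)]
\item $P$ is a known log-concave law on $\Rset^d$. A number $R>0$ is known such that
\[
\CVaR_{1-e^{-L}}[\phi(\omega)]-\E\phi(\omega)\le R\quad\text{for every $1$-Lipschitz }\phi .
\]
\item Each loss has the form $g^i=\max_{j\le J}g^{i,j}$. Each piece $g^{i,j}:\Xset\times\Rset^d\to\Rset$ is convex in $x$, and concave and $C_\omega$-Lipschitz in $\omega$.
\item An oracle call at $(i,x,\omega)$ returns, for every $j$, the value of $g^{i,j}$, a supergradient in $\omega$, and a subgradient in $x$ of norm at most $C_x$.
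\item $\Xset$ is a known compact convex set of diameter at most $D$, and $\PCVaR$ is feasible.
\end{enumerate}
\end{assumption}

No smoothness, constraint qualification or bound on multipliers is assumed. A finite $R$ always exists. By \eqref{eq:RU} and \eqref{eq:subg}, one can take $R=\sigma\sqrt{2L}$ for a Gaussian law with covariance at most $\sigma^2I$. The uniform law on $[0,1]^d$ is a $(2\pi)^{-1/2}$-Lipschitz image of the standard Gaussian law, so it admits $R=\min\{\sqrt{L/\pi},\sqrt d\}$.

Let $p_\star$ be the optimal value of $\PCVaR$. Call $x\in\Xset$ an \emph{$\ve$-solution} if $F(x)\le p_\star+\ve$ and $G^i(x)\le\ve$ for all $i\ge1$.

\begin{theorem}[Complexity of $\PCVaR$]
\label{thm:cvar}
Suppose Assumption \ref{as:cvar} holds. Let $B=C_\omega R$, $0<\ve\le B$ and $0<\delta\le1/3$. Each of the following can be done with probability at least $1-\delta$.
\begin{enumerate}[label=(\roman*)]
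\item For given $x$ and $i$, estimate $\CVaR_{\beta^i}[g^i(x,\omega)]$ within $\ve$ using $\tO\big(J^3B^2/\ve^2\big)$ calls.
\item Find an $\ve$-solution using $\tO\big(n^{C}(m+1)J^3B^2/\ve^2\big)$ calls.
\item Find an $\ve$-solution using $\tO\big((m+1)^2J^5(C_xD+B)^2B^2/\ve^4\big)$ calls.
\end{enumerate}
Here $\tO$ hides factors polylogarithmic in $J$, $B/\ve$ and $1/\delta$; in (ii) and (iii) also in $m$ and $C_xD/\ve$; and in (ii) also in $n$. It hides no dependence on $d$ or on the risk levels.
\end{theorem}

\begin{corollary}[Bounded uncertainty]
\label{cor:bounded}
Suppose $P$ is a known log-concave law with compact support $\Omega$, and parts (b)--(d) of Assumption \ref{as:cvar} hold. Then Theorem \ref{thm:cvar} holds with $B=C_\omega\,\mathrm{diam}(\Omega)$ for all risk levels in the closed interval $[0,1]$, where $\CVaR_1$ is the maximum over $\Omega$.
\end{corollary}

\begin{proof}
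The diameter is a valid $R$ at every level. By compactness, all balls of radius $\ve/C_\omega$ centered in $\Omega$ have probability at least some $\tau_\ve>0$. Hence $\CVaR_1-\ve\le\CVaR_{1-\tau_\ve}\le\CVaR_1$ for every loss. Replace each level equal to one by $1-\tau_\ve$. This at most doubles the error, and the number of calls does not depend on $\tau_\ve$.
\end{proof}

Apart from oracle calls and work on $\Xset$, the algorithms draw from $P$ and $P^{t,y}$ and simulate the Langevin diffusions of these laws, after a slight smoothing of $P$. For Gaussian $P$, these operations are explicit Gaussian draws.

\subsection{Proof of Theorem \ref{thm:cvar}}

The proof has five steps.
\begin{enumerate}[label=(\alph*)]
\item We show that $R$ controls the transport distance from $P$ to laws of bounded density.
\item We collect three subroutines for the tilted laws $\pi_s$.
\item We use them to examine the tail of one concave piece above a threshold.
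\item We obtain values and cutting planes for the objective in \eqref{eq:RU}.
\item We deduce (i)--(iii).
\end{enumerate}

It suffices to reach accuracy $C\ve$. First replace $\omega$ by $\omega+\kappa\xi$, where $\kappa>0$ satisfies $C_\omega\kappa\,\CVaR_{1-e^{-L}}[\|\xi\|]\le\ve$. By subadditivity, every risk in the problem changes by at most $\ve$, and $3R$ bounds the new risk premiums. Subtract $\ve$ from each constraint, so that feasible points stay feasible. The new law satisfies Assumption \ref{as:ent}(a). Next rescale $\omega$, the losses and $x$ so that $R=C_\omega=C_x=1$. We may assume $\ve\le1/12$.

Steps (a)--(d) concern one loss at a time. In these steps, $\tau$ is the tail probability of that loss and $L=\max\{1,\log(1/\tau)\}$. The bound $R=1$ remains valid, because CVaR increases with the level.

\medskip
\noindent\emph{$\bullet$ Step (a) -- Transport bounds.}

\begin{lemma}
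\label{lem:geo}
Let $Q\le e^{aL}P$ be a probability measure, with $a\ge1$. Then $W_2(P,Q)\le40a$. For $\theta\in(0,1)$ and $\rho=160(a+\log_2(2/\theta))$, there is a coupling of $P$ and $Q$ under which the distance exceeds $\rho$ with probability at most $\theta$. Also, $Q\{|\phi-\E_P\phi|>\rho\}\le\theta$ for every $1$-Lipschitz $\phi$.
\end{lemma}

\begin{proof}
Let $r_a$ be the supremum of $W_2(P,Q)$ over $Q\le e^{aL}P$. It is finite because $P$ has a second moment. We first show $r_a\le ar_1$ by McCann's interpolation \cite{McCann}. Let $T$ be the optimal map from $P$ to $Q$, let $T_b=(1-b)\,\mathrm{id}+bT$ with $b=1/a$, and let $Q_b$ be the image of $P$ under $T_b$. The derivative $\nabla T$ is positive definite almost everywhere, so $\det\nabla T_b\ge(\det\nabla T)^b$. By convexity of $U$ and the change of variables formula,
\[
\frac{dQ_b}{dP}(T_b\omega)=\frac{e^{U(T_b\omega)-U(\omega)}}{\det\nabla T_b(\omega)}\le\Big(\frac{e^{U(T\omega)-U(\omega)}}{\det\nabla T(\omega)}\Big)^b=\Big(\frac{dQ}{dP}(T\omega)\Big)^b\le e^L .
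\]
Hence $W_2(P,Q)=aW_2(P,Q_b)\le ar_1$.

Now let $Q\le e^LP$. By \eqref{eq:RU} and Kantorovich duality, $W_1(P,Q)\le1$. From an optimal plan, remove a part of mass $10^{-3}$ that contains all pairs at distance above $10^3$. What remains has quadratic cost at most $10^3$. The two marginals of the removed part, once normalized, are at most $e^{8L}P$, so they are within $16r_1$ of each other in $W_2$. Recoupling them gives $r_1^2\le10^3+0.256\,r_1^2$, and so $r_1\le40$.

We build the second coupling in rounds. After $k$ rounds, the unmatched parts of $P$ and $Q$ have mass $2^{-k}$. Once normalized, they are at most $e^{(a+k)L}P$, and thus within $80(a+k)$ in $W_1$. By Markov's inequality, half of their mass can be matched within distance $160(a+k)$. Stop after $\lceil\log_2(1/\theta)\rceil$ rounds.

Finally, suppose $Q\{\phi-\E_P\phi>\rho\}\ge\theta/2$. Conditioning $Q$ on this event gives a law whose $W_1$ distance from $P$ exceeds $\rho$, yet is at most $40(a+\log(2/\theta))$. This is impossible. The same applies to $-\phi$.
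\end{proof}

Taking $Q=P$ shows that $1$-Lipschitz functions have exponential tails and variance at most $C$.

\medskip
\noindent\emph{$\bullet$ Step (b) -- Three subroutines.}
The first subroutine applies Theorem \ref{thm:ent}. The second adapts the analysis of Durmus et al.\ \cite{DMM}. The third is the proximal sampler of \cite{LST}, with a rejection step in the spirit of \cite{GoLL} and a shifting argument as in \cite{AT}. We give proofs because our laws need not be strongly log-concave or compactly supported, and no factor may depend on $d$.

\begin{lemma}
\label{lem:sub}
Let $V\ge0$ be convex and $1$-Lipschitz, and let $a\ge1$ and $s>0$.
\begin{enumerate}[label=(\roman*)]
\item If $\E_PV\le a$, then $\min\{\Psi(s),aL\}$ can be estimated within $s\ve$ using $\tO(a^2/\ve^2)$ calls.
\item If $\Psi(s)\le L$ and $\kappa>0$, then $O(1+s^2/\kappa^2)$ calls produce a draw from a law $Q$ with $\KL(Q\|\pi_s)\le\kappa$.
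\item If $\Psi(s)\le aL$ and $s\ge1$, then $\tO(a^2s^2)$ calls produce a draw within total variation $\theta$ of $\pi_s$. The logarithms here are in $as/\theta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $V\ge0$, we have $\pi_s\le e^{\Psi(s)}P$. Also, $\Psi$ is concave and nondecreasing, with $\Psi(0)=0$ and $\Psi(s)\le s\E_PV$.

(i) If $s\ve\ge aL$, return $aL$. Otherwise, start at the largest $s'\le L$ of the form $2^{-k}s$ with $k\ge0$, and double $s'$ until it reaches $s$. This takes $O(\log(a/\ve))$ stages. At each stage, estimate $\Psi(s')$ within $s'\ve$. If the estimate exceeds $aL$, stop and return $aL$; this is correct because then $\Psi(s)\ge aL-s\ve$. If no stage stops, return the last estimate. At the first stage, $\Psi(s')\le aL$. After a stage that does not stop, $\Psi(2s')\le2\Psi(s')\le4aL$. By Lemma \ref{lem:geo}, Theorem \ref{thm:ent} therefore applies at every stage with $r=Ca$.

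(ii) Let $\eta=\kappa/s^2$ and start from the law $\mu'_0=P$. At step $k$, run the Langevin diffusion of $P$ for time $\eta$ to reach a law $\mu_k$. Then move by $-\eta s\nabla V$ to reach a law $\mu'_k$. The diffusion satisfies the evolution variational inequality for $\KL(\cdot\|P)$ \cite[Chapter 11]{AGS}, which gives
\[
W_2^2(\mu_k,\pi_s)\le W_2^2(\mu'_{k-1},\pi_s)-2\eta\big[\KL(\mu_k\|P)-\KL(\pi_s\|P)\big].
\]
Convexity of $V$, applied along an optimal coupling, gives
\[
W_2^2(\mu'_k,\pi_s)\le W_2^2(\mu_k,\pi_s)-2\eta\big[s\E_{\mu_k}V-s\E_{\pi_s}V\big]+\eta^2s^2 .
\]
The two brackets add up to $\KL(\mu_k\|\pi_s)$. Let $Q$ be the average of $\mu_1,\dots,\mu_N$. Summing over $k$ and using convexity of relative entropy, $\KL(Q\|\pi_s)\le40^2/(2\eta N)+\kappa/2$. Take $N=\lceil40^2s^2/\kappa^2\rceil$.

(iii) Let $\mathsf T$ be the kernel that draws $y=\omega+\xi/\sqrt t$ and then a new point from $\pi_s^{t,y}$. It preserves $\pi_s$. By \eqref{eq:winf}, $W_\infty(\pi_s^{t,y},\pi_s^{t,y'})\le\|y-y'\|$. Two copies of the chain can thus be coupled so that their distance never increases.

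Start two coupled copies at distance $\Delta$. In each of $N$ steps, shift the second copy's $y$ toward the first copy's by $\Delta/N$, or until they meet. The copies agree after $N$ steps, and each shift costs relative entropy at most $t\Delta^2/(2N^2)$. By the chain rule and Pinsker's inequality, $\mathsf T^N\varphi$ is $\frac12\sqrt{t/N}$-Lipschitz whenever $0\le\varphi\le1$.

Take $\rho$ from Lemma \ref{lem:geo} and $N=\lceil16t\rho^2\rceil$, so that $\mathsf T^N\varphi$ is $1/(8\rho)$-Lipschitz. Let $\mu_k=P\mathsf T^k$. The chain started from $P$ stays within $\rho$ of a stationary copy with probability at least $1-\theta$. Hence there is an interval of length $1/2$ that contains $\mathsf T^N\varphi$ with probability at least $1-\theta$ under $\pi_s$, and at least $1-2\theta$ under $\mu_k$. Clipping $\mathsf T^N\varphi$ to this interval gives
\[
\|\mu_{k+N}-\pi_s\|_{\rm TV}\le\tfrac12\|\mu_k-\pi_s\|_{\rm TV}+3\theta .
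\]
After $N\lceil\log_2(1/\theta)\rceil$ steps, the distance is at most $7\theta$.

It remains to draw from $\pi_s^{t,y}$. Draw $\omega^0\sim P^{t,y}$. Then propose independent points $\omega\sim P^{t,y}$, accepting with probability $\min\{1,e^{sV(\omega^0)-sV(\omega)-1}\}$. Put $X=s(V-\E_{P^{t,y}}V)$ and $v=s^2/t$. By \eqref{eq:subg}, each of the events $X>1/2$ and $X<-1/2$ has probability at most $e^{-1/(8v)}$. Suppose $|X(\omega^0)|\le1/2$. Then every proposal with $X\le1/2$ is accepted with probability at least $e^{-2}$, and the truncation at one occurs only where $X<-1/2$. The total variation error is therefore at most
\[
\pi_s^{t,y}\{X<-1/2\}\le\E_{P^{t,y}}\big[e^{-X};X<-1/2\big]\le e^{v-1/(16v)},
\]
by Jensen's inequality and the Cauchy--Schwarz inequality. Take $t=Cs^2\log(2as/\theta)$ and allow $C\log(2as/\theta)$ proposals per step. The errors over all steps then sum to at most $\theta$. Replacing $\theta$ by $\theta/8$ completes the proof.
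\end{proof}

\noindent\emph{$\bullet$ Step (c) -- The tail of one concave piece.}
In this step $L\ge12$, so $\tau=e^{-L}$. For a concave $1$-Lipschitz function $h$, put
\[
S(v)=P\{h\ge v\},\qquad \ell(v)=-\log S(v).
\]
By Pr\'ekopa's theorem \cite{Prekopa}, $\ell$ is convex. Let $\lambda(v)$ be its left derivative, with $\lambda(v)=\infty$ if $S(v)=0$. If $\lambda(v)=\infty$, then $h\le v$ almost surely. Otherwise,
\begin{equation}
S(v+y)\le S(v)e^{-\lambda(v)y}\quad\text{for all }y\in\Rset .
\label{eq:tangent}
\end{equation}
For the potential $V=[v-h]^+$, we have $e^{-\Psi(s)}=\int_0^\infty se^{-sy}S(v-y)\,dy$. Thus
\begin{equation}
\Psi(s)\le\ell(v)\ \text{ for all }s>0,\qquad \Psi(s)\ge\ell(v)-\log2\ \text{ if }s\ge2\lambda(v).
\label{eq:sandwich}
\end{equation}
Applying Assumption \ref{as:cvar}(a) to $-h$ and to $h$ gives $\ell(\E h-1)\le1/2$ and $\ell(\E h+2)\ge L$. The chord of $\ell$ from $\E h-1$ to $\min\{v,\E h+2\}$ then shows that
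\begin{equation}
\ell(v)\ge L/2\quad\Longrightarrow\quad\lambda(v)\ge L/12\ge1 .
\label{eq:hazard}
\end{equation}

\begin{lemma}
\label{lem:probe}
Given $u\in\Rset$, $\tO(\ve^{-2})$ calls produce one of the following outcomes.
\begin{enumerate}[label=(\Alph*)]
\item A sampler, costing $O(\ve^{-2})$ calls per draw, for a law $Q$ with two properties. First, $\E_Qh\ge u-78\ve$. Second, $\E_Qh'\le u'$ for every concave $1$-Lipschitz $h'$ and every $u'$ with $P\{h'>u'\}\le\tau$.
\item A weight $w$ with $0\le w\le S(u)/\tau\le e^6$ and
\begin{equation}
\big(S(u)/\tau-w\big)\,\E[h-u\mid h\ge u]\le C\ve,
\label{eq:weight}
\end{equation}
where the left side is zero if $S(u)=0$. If $w>0$, we also obtain $s\in[1,1/\ve]$ such that $\E[(h-u)^2\mid h\ge u]\le32/s^2$, and a sampler for $P(\cdot\mid h\ge u)$ costing $\tO(s^2)$ calls per draw.
\end{enumerate}
\end{lemma}

\begin{proof}
Compute an estimate $\hat h$ of $\E h$ within one. If $u\ge\hat h+3+\log(1/\ve)$, then \eqref{eq:tangent} and \eqref{eq:hazard} give $S(u)\le\ve\tau$ and $\lambda(u)\ge1$, so (B) holds with $w=0$. Otherwise, $\E[u-h]^+\le a:=C\log(1/\ve)$. Choose the constant so that $aL\ge L+\log(1/\ve)+2$ as well. Below, $\hat\Psi$ denotes an estimate of $\min\{\Psi,aL\}$ from Lemma \ref{lem:sub}(i).

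\emph{First phase.} Let $v=u-72\ve$ and $V=[v-h]^+$. Let $s$ run through a doubling grid that starts at $\max\{L,1/\ve\}$ and ends in $(2L/\ve,4L/\ve]$. The grid has $O(\log(1/\ve))$ points, and $s\ve\ge1$ on it. For each $s$, compute $\hat\Psi(s)$ and $\hat\Psi(2s)$ within $s\ve$, and test whether
\begin{equation}
\hat\Psi(2s)-\hat\Psi(s)\le3s\ve\quad\text{and}\quad\hat\Psi(2s)\le L-5s\ve .
\label{eq:test}
\end{equation}

Suppose some $s$ passes. Then $\Psi(2s)\le L-4s\ve$ and $\Psi(2s)-\Psi(s)\le5s\ve$. Lemma \ref{lem:sub}(ii) gives a law $Q$ with $\KL(Q\|\pi_{2s})\le s\ve$, at $O(\ve^{-2})$ calls per draw. We use twice the inequality
\[
\E_Q\phi\le\KL(Q\|\pi_{2s})+\log\E_{\pi_{2s}}e^\phi .
\]
With $\phi=sV$, it gives $s\E_QV\le s\ve+\Psi(2s)-\Psi(s)\le6s\ve$. Hence $\E_Qh\ge u-78\ve$.

Next take $h',u'$ as in (A) and any $u''>u'$. Let $\lambda'$ be the value of $\lambda(u'')$ for $h'$, which is positive by \eqref{eq:hazard}. If $\lambda'=\infty$, then $\E_Qh'\le u''$ because $Q\ll P$. Otherwise, put $X=\lambda'(h'-u'')$. By \eqref{eq:tangent},
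\[
\pi_{2s}\{X\ge y\}\le e^{\Psi(2s)-L-y}\le e^{-4s\ve-y}\quad\text{for all }y .
\]
So $X+4s\ve$ is dominated by a unit exponential variable, and $\E_{\pi_{2s}}e^{X/2}\le2e^{-2s\ve}$. With $\phi=X/2$, we get $\E_QX/2\le\log2-s\ve<0$. Letting $u''\downarrow u'$ proves (A).

Suppose instead that no $s$ passes. We claim that $\ell(u)\ge L-6$. We may assume $\ell(u)<L$. Then $\lambda=\lambda(v)$ satisfies
\begin{equation}
\ell(v)+72\ve\lambda\le\ell(u)<L .
\label{eq:slack}
\end{equation}
In particular, $\lambda\le L/\ve$, so there is a smallest grid point $s\ge2\lambda$. By \eqref{eq:sandwich}, it satisfies the first condition in \eqref{eq:test}. It must fail the second, and so $\ell(v)\ge\Psi(2s)>L-6s\ve$. Comparison with \eqref{eq:slack} gives $s>12\lambda$. By minimality, $s$ is then the first grid point. If $s=L$, then $\ell(v)>L/2$, and \eqref{eq:hazard} contradicts $s>12\lambda$. Thus $s=1/\ve$, and the claim follows. Consequently $S(u)\le e^6\tau$, and $\lambda(u)\ge1$ by \eqref{eq:hazard}.

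\emph{Second phase.} Now let $V=[u-h]^+$ and $\lambda=\lambda(u)$. By \eqref{eq:tangent}, the first two moments of $h-u$ given $h\ge u$ are at most $1/\lambda$ and $2/\lambda^2$. Put
\[
p(s):=\pi_s\{h\ge u\}=e^{\Psi(s)}S(u).
\]
For $s=1,2,4,\dots$ with $s\le1/\ve$, proceed as follows. Compute $\hat\Psi(s)$ within $s\ve\le1$. If $\hat\Psi(s)\ge L+\log(1/\ve)+1$, then $S(u)\le\ve\tau$, and we return $w=0$. If not, then $\Psi(s)<aL$, and Lemma \ref{lem:sub}(iii) applies. Compute an estimate $\hat p$ of $p(s)$ within $s\ve/8$. This takes $\tO((s\ve)^{-2})$ draws of cost $\tO(s^2)$ each. Stop if $\hat p\ge3/8$.

If we do not stop at $s$, then $p(s)<1/2$, and $s<2\lambda$ by \eqref{eq:sandwich}. If we never stop, then $1/\lambda<4\ve$, and $w=0$ satisfies \eqref{eq:weight}. If we stop at $s$, then $p(s)\ge1/4$, and $s\le4\lambda$ because either $s=1$ or $s/2<2\lambda$. In that case return
\[
w=\tau^{-1}\hat p\,e^{-\hat\Psi(s)-2s\ve}.
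\]
Since $|\log(\hat p/p(s))|\le s\ve$, we have $e^{-4s\ve}S(u)/\tau\le w\le S(u)/\tau$. The left side of \eqref{eq:weight} is at most $4e^6s\ve/\lambda\le16e^6\ve$, and $2/\lambda^2\le32/s^2$. To sample from $P(\cdot\mid h\ge u)$, draw from $\pi_s$ until $h\ge u$.
\end{proof}

\noindent\emph{$\bullet$ Step (d) -- Values and cutting planes.}
Let $g=\max_jg^j$ be one of the losses, where $j$ indexes its pieces, and let $\tau\in(0,1]$ be its tail probability. Define
\[
\Phi(x,u)=u+\tau^{-1}\E[g(x,\omega)-u]^+ .
\]
This function is convex, its slope in $u$ is at most one, and its infimum over $u$ is the CVaR of $g(x,\cdot)$. Call $(x,u)$ \emph{admissible} if $P\{g(x,\omega)>u\}\le\tau$.

For each $x$, let $q(x)$ be the smallest admissible threshold that is at least $\E g(x,\omega)-C\log(1/\ve)$. If $q(x)$ exceeds this lower limit, it is a quantile and minimizes $\Phi(x,\cdot)$. Otherwise, note that the right slope of $\Phi(x,\cdot)$ at $u$ is at most $P\{g\le u\}$. Its integral up to $q(x)$ is at most $\ve$ by Lemma \ref{lem:geo}. In both cases,
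\begin{equation}
\Phi(x,q(x))\le\inf_u\Phi(x,u)+\ve,\qquad|q(x)-\E g(x,\omega)|\le C\log(1/\ve).
\label{eq:q}
\end{equation}

\begin{lemma}
\label{lem:cut}
Given $(x,u)$, $\tO(J^3/\ve^2)$ calls produce a value $\hat\Phi\in\Rset\cup\{\infty\}$, followed by a random vector $\zeta\in\Rset^{n+1}$ with $\|\zeta\|\le CJ$. The conditional mean of $\zeta$, given everything computed before it, is the gradient of an affine function $\Lambda$ with the following properties.
\begin{enumerate}[label=(\roman*)]
\item If $\hat\Phi=\infty$, then $\Lambda(x,u)\ge-\ve$, $\Lambda\le0$ on admissible pairs, and $\Lambda$ has slope $-1$ in $u$.
\item If $\hat\Phi<\infty$, then $\Lambda\le\Phi$ on $\Xset\times\Rset$, and both $\hat\Phi$ and $\Lambda(x,u)$ are within $\ve$ of $\Phi(x,u)$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $L<12$, then $1/\tau\le e^{12}$. Estimate $\Phi(x,u)$ from independent draws from $P$, and let $\zeta$ be the usual stochastic subgradient of $\Phi$ at one more draw. Then (ii) holds.

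Let $L\ge12$. Apply Lemma \ref{lem:probe} to each piece $g^j(x,\cdot)$ with accuracy $\ve'=\ve/(CJ)$. Write
\[
l^j_\omega(x',u')=g^j(x,\omega)+\langle\nabla_xg^j(x,\omega),x'-x\rangle-u'\le g^j(x',\omega)-u' .
\]
If some piece $j$ has outcome (A), set $\hat\Phi=\infty$ and $\Lambda=\E_Ql^j_\omega$, and let $\zeta=\nabla l_\omega^j$ for one draw from $Q$. Then (i) holds.

Otherwise every piece has outcome (B), with weight $w_j$ and tail law $P_j=P(\cdot\mid g^j(x,\omega)\ge u)$. We combine the tails as Karp and Luby do for a union of events \cite{KL}. Let $\chi_j(\omega)$ indicate that $j$ is the first index attaining the maximum in $g(x,\omega)$. Omitting the pieces with $w_j=0$, set
\[
\Lambda(x',u')=u'+\sum_jw_j\,\E_{P_j}\big[\chi_j\,l^j_\omega(x',u')\big].
\]
Since $w_jP_j\le P/\tau$ and $\sum_j\chi_j\le1$, we have $\Lambda\le\Phi$. At $(x,u)$, equality would hold if each $w_j$ were $P\{g^j\ge u\}/\tau$. Hence \eqref{eq:weight} gives $\Phi(x,u)-\Lambda(x,u)\le CJ\ve'\le\ve/2$.

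Estimate each expectation in $\Lambda(x,u)$ within $\ve'$. By (B), this takes $\tO((s_j\ve')^{-2})$ draws of cost $\tO(s_j^2)$ each. The resulting estimate $\hat\Phi$ is within $\ve/2$ of $\Lambda(x,u)$. Form $\zeta$ from one fresh draw from each $P_j$. Then $\|\zeta\|\le1+\sqrt2e^6J$. The total cost is $\tO(J/\ve'^2)$.
\end{proof}

\noindent\emph{$\bullet$ Step (e) -- Completing the proof.}

\paragraph{Proof of (i).}
Fix $x$ and omit it from the notation. Using \eqref{eq:q} and an estimate of $\E g$, find an interval of length $O(\log(1/\ve))$ that contains $[q,q+2\ve]$. By Lemma \ref{lem:cut}(i), an infinite value at $u$ implies $u\le q+\ve$. The value at the right endpoint is therefore finite.

Apply Lemma \ref{lem:cut} at the trisection points $u_1<u_2$. If either value is infinite, discard the left third. In that case, every $u\le u_1$ satisfies
\[
\Phi(u_1)\le\max\{\Phi(u),\Phi(q+\ve)\}\le\Phi(u)+2\ve .
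\]
If both values are finite, discard the outer third next to the point $u_k$ with the larger estimate. By convexity, $\Phi\ge\Phi(u_k)-2\ve$ on that third. Either way, the minimum of $\Phi$ over the interval rises by at most $2\ve$, and the right endpoint still has a finite estimate.

After $O(\log(1/\ve))$ rounds, the interval has length at most $\ve$. Since the slope of $\Phi$ is at most one, the estimate at the right endpoint is within $O(\ve\log(1/\ve))$ of $\inf\Phi$. Reducing $\ve$ by a logarithmic factor proves (i).

\paragraph{Proof of (ii).}
We use the following result of Belloni et al.\ \cite{BLNR}.

\begin{theoremnn}[Approximately convex minimization]
Let $\phi$ be convex and $1$-Lipschitz on a known convex body in $\Rset^n$ of diameter at most $D$, and let $\sup|\tilde\phi-\phi|\le\ve/n$. A randomized algorithm finds $x$ with $\E\phi(x)-\min\phi\le C\ve$, using a number of evaluations of $\tilde\phi$ that is polynomial in $n$ and $\log(2+D/\ve)$.
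\end{theoremnn}

Apply it, in the affine hull of $\Xset$, to $\phi_c=\max\{F-c,G^1,\dots,G^m\}$ for a trial value $c$. To define $\tilde\phi_c$, round $x$ to a fixed finite $\ve/(2n)$-net. When a net point is first visited, estimate $\phi_c$ there within $\ve/(2n)$ by part (i), and store the value. Each evaluation costs $\tO((m+1)J^3n^2/\ve^2)$ calls.

Adjust constants, repeat $O(\log(1/\theta))$ times, and keep the point with the least estimate. This gives $x_c$ with $\phi_c(x_c)\le\min\phi_c+\ve$, and an estimate of $\phi_c(x_c)$ within $\ve$. Accept $c$ if this estimate is at most $2\ve$. Every $c\ge p_\star$ is accepted, and acceptance implies $\phi_c(x_c)\le3\ve$. One estimate of $F$ locates $p_\star$ within $D+1$. Bisection then finds an accepted $c\le p_\star+\ve$, and $x_c$ is a $4\ve$-solution.

\paragraph{Proof of (iii).}
Algorithm \ref{alg:cvar} keeps one threshold per loss, as in \cite{MB}. In place of multipliers, it uses the switching rule of Polyak \cite{Polyak}, studied in the stochastic setting by Lan and Zhou \cite{LZ}.

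Let $x_\star$ be optimal, and put $u_\star^i=q^i(x_\star)+2\ve$ and $z_\star=(x_\star,u_\star^0,\dots,u_\star^m)$. By \eqref{eq:q},
\[
\Phi^0(x_\star,u^0_\star)\le p_\star+3\ve,\qquad\Phi^i(x_\star,u_\star^i)\le3\ve\quad(i\ge1).
\]
Estimates of the mean losses at one point of $\Xset$ locate each $u^i_\star$ in an interval of length $O(D+\log(1/\ve))$. Let $\mathcal Z$ be the product of $\Xset$ with these intervals. Its diameter is $\bar D=\tO(\sqrt{m+1}\,(D+1))$. Let $M=CJ$ be the bound on $\|\zeta\|$.

\begin{algorithm}
\kwInit{Choose $z_1\in\mathcal Z$ and set $\gamma=\bar D/(M\sqrt K)$.}
\For{$k=1,\dots,K$}{
For $i=0,\dots,m$, compute $\hat\Phi^i$ at $(x_k,u_k^i)$ by Lemma \ref{lem:cut}.

If $\hat\Phi^i>6\ve$ for some $i\ge1$, select such an $i$. Otherwise select $i=0$ and record $(x_k,\hat\Phi^0)$.

Draw $\zeta_k$ for the selected loss, pad it with zeros, and set $z_{k+1}=\mathrm{proj}_{\mathcal Z}(z_k-\gamma\zeta_k)$.
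}
Return the recorded point with the least $\hat\Phi^0$.
\caption{Switching subgradient method for $\PCVaR$.}
\label{alg:cvar}
\end{algorithm}

Call iteration $k$ good if it records a point with $\hat\Phi^0\le p_\star+6\ve$. Let $\bar\zeta_k$ be the conditional mean of $\zeta_k$. At any iteration that is not good,
\[
\langle\bar\zeta_k,z_k-z_\star\rangle=\Lambda(x_k,u_k^i)-\Lambda(x_\star,u_\star^i)\ge\ve .
\]
Indeed, if $\hat\Phi^i=\infty$, the two values of $\Lambda$ are at least $-\ve$ and at most $-2\ve$, respectively. If $\hat\Phi^i<\infty$, they are at least $\hat\Phi^i-2\ve$ and at most $\Phi^i(x_\star,u^i_\star)$.

On the other hand, nonexpansiveness of the projection gives $\sum_k\langle\zeta_k,z_k-z_\star\rangle\le M\bar D\sqrt K$. By Azuma's inequality, with probability at least $1-\theta$,
\[
\sum_{k=1}^K\langle\bar\zeta_k,z_k-z_\star\rangle\le M\bar D\sqrt K\Big(1+\sqrt{8\log(1/\theta)}\Big).
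\]
The right side is less than $K\ve$ for $K=\lceil CM^2\bar D^2\log(1/\theta)/\ve^2\rceil$. Some iteration is then good, and the output is a $7\ve$-solution. Each iteration costs $\tO((m+1)J^3/\ve^2)$ calls. Undoing the rescaling completes the proof of Theorem \ref{thm:cvar}. \qed

\subsection{Illustrative hard examples}

The first two examples below show that the rate in Theorem \ref{thm:cvar}(i) is optimal up to logarithms as a bound over all risk levels, and that $R$ cannot be left out of it. The other three show what happens when an assumption is dropped. The constructions follow the classical style of \cite{NY}.

\begin{proposition}
\label{prop:lower}
Consider randomized algorithms that know $P$ and estimate $\CVaR_{1-\tau}[h]$ within $\ve$, with probability at least $2/3$, from first-order calls to a $1$-Lipschitz function $h$. In each setting below, there is a law $P$ for which the stated number of calls is necessary in the worst case.
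\begin{enumerate}[label=(\alph*)]
\item For log-concave $P$ with $R\le4$, concave $h$, $\tau=1$ and $\ve\le1/12$: $\Omega(\ve^{-2})$.
\item For standard Gaussian $P$, concave $h$, $\tau\le e^{-2}$ and $\ve=1/3$: $\Omega(R^2)$, where $R=\sqrt{2L}$.
\item For log-concave $P$ with $R\le3$, concave $h$, $\tau\le1/e$ and $\ve<1/3$, if scenarios must be independent draws from $P$ and each draw counts as a call: $\Omega(\tau^{-(1-3\ve)})$.
\item For log-concave $P$ with $R\le2$, $h$ not required to be concave, $\tau=8^{-d}$ and $\ve=1/13$: $\Omega(\tau^{-1/17})$.
\item For $P$ with $R\le2$ not required to be log-concave, concave $h$, $\tau=1/d$ with $d\ge2$, and $\ve=1/3$: $\Omega(1/\tau)$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Let $\kappa=3\ve$, and let $\omega$ have $d=\lceil100/\kappa^2\rceil$ independent unit exponential coordinates. This law has Poincar\'e constant $4$ \cite{BGL}, so \eqref{eq:RU} and the Cauchy--Schwarz inequality give $R\le2\sqrt e$. Put each index in a set $I$ independently with probability $p=\frac12\pm\kappa$. Let $h=-\max_{i\in I}\omega_i$, with $h=0$ if $I$ is empty. Then $-\E h=\sum_{k\le|I|}1/k$. By Chebyshev's inequality, $|I|$ is within $\kappa d/2$ of $pd$ with probability at least $0.99$. The possible values of $\E h$ for the two signs are then at least $\kappa$ apart, so the algorithm identifies $p$ with probability at least $0.65$.

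A call can be answered by revealing memberships in decreasing order of $\omega_i$ until a member of $I$ is found. This reveals at most four new memberships on average. After $N$ calls, the relative entropy between the two transcripts is therefore $O(N\kappa^2)$. Pinsker's inequality gives $N=\Omega(\kappa^{-2})$.

(b) Let $d=\lfloor L/2\rfloor$ and $h=\min\{c,b_1\omega_1,\dots,b_d\omega_d\}$, with independent random signs $b_i$ and $c\in\{0,1\}$. Since $P\{\omega_1\ge1\}>e^{-2}$, the CVaR of $h$ equals $c$. Answer a call by revealing signs in decreasing order of $|\omega_i|$ until some $b_i\omega_i\le0$; that piece attains the minimum. This reveals at most two new signs on average. No answer depends on $c$ until all $d$ signs are revealed. By Markov's inequality, $\Omega(d)$ calls are needed.

(c) Let $\omega$ be exponential with rate $L$. Every $Q\le e^LP$ satisfies $W_1(P,Q)\le\E_P\omega+\E_Q\omega\le3$. The functions $\min\{\omega,1\}$ and $\min\{\omega,1-3\ve\}$ have CVaR $1$ and $1-3\ve$. A draw distinguishes them only if $\omega\ge1-3\ve$, which has probability $\tau^{1-3\ve}$.

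(d) Let $P$ be uniform on the unit ball. Compare $h=0$ with $h=\frac23[\langle b,\omega\rangle-\|\omega\|/2]^+$, for a uniformly random unit vector $b$. The latter is at least $1/6$ on the ball of radius $1/8$ around $7b/8$, so its CVaR is at least $1/6$. A call distinguishes the two only at a nonzero $\omega$ with $\langle b,\omega\rangle\ge\|\omega\|/2$. For each fixed $\omega$, this has probability at most $e^{-d/8}\le\tau^{1/17}$.

(e) Let $P$ be uniform on the standard basis of $\Rset^d$. Compare $-\max_i\omega_i$, whose CVaR is $-1$, with $-\max_{i\ne k}\omega_i$ for a random index $k$, whose CVaR is $0$. A call distinguishes them only if $k$ is the first index of a largest coordinate. For each fixed $\omega$, this has probability $1/d$.
\end{proof}

These bounds carry over to $\PCVaR$ with $n=m=1$: minimize $x$ subject to $\CVaR_{1-\tau}[h(\omega)-x]\le0$ over an interval of constant length. Thus the exponent of $\ve$ in Theorem \ref{thm:cvar}(ii) is optimal as well. The function in (d) is a maximum of two concave functions, so that example also shows why the oracle must report the pieces separately.

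\section{Conclusions and future work}
\label{sec:conc}

For a known log-concave law and Lipschitz losses with a fixed number of accessible concave pieces, CVaR at any level can be estimated at the risk-neutral Monte Carlo rate, up to logarithms, once accuracy is measured against the largest possible risk premium. The same holds for CVaR-constrained convex programs with a fixed number of variables and constraints. For bounded uncertainty, the number of oracle calls stays bounded all the way to the robust program. Within this class, the polynomial cost of risk aversion found in \cite{MB} comes from sampling scenarios independently.

Two questions remain open. The first is the true exponent when the number of decision variables is unrestricted, where our bounds leave a gap between $\ve^{-2}$ and $\ve^{-4}$. The second is practical. Our constants, logarithmic factors and powers of $J$ and $n$ are large, and we have not accounted for the work of simulating $P$. A single-loop method with the same uniformity in the risk level would be valuable.

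\begin{thebibliography}{99}\small
\bibitem{RU} R.~T. Rockafellar and S.~Uryasev. Conditional value-at-risk for general loss distributions. \emph{J. Banking \& Finance}, 26, 2002.
\bibitem{MB} A.~N. Madavan and S.~Bose. A stochastic primal-dual method for optimization with conditional value at risk constraints. arXiv:1908.01086.
\bibitem{LCDS} D.~Levy, Y.~Carmon, J.~C. Duchi, and A.~Sidford. Large-scale methods for distributionally robust optimization. \emph{NeurIPS}, 2020.
\bibitem{BHKM} A.~Ben-Tal, E.~Hazan, T.~Koren, and S.~Mannor. Oracle-based robust optimization via online learning. \emph{Oper. Res.}, 63, 2015.
\bibitem{HK} N.~Ho-Nguyen and F.~K{\i}l{\i}n\c{c}-Karzan. Online first-order framework for robust convex optimization. \emph{Oper. Res.}, 66, 2018.
\bibitem{EK} P.~Mohajerin Esfahani and D.~Kuhn. Data-driven distributionally robust optimization using the Wasserstein metric. \emph{Math. Program.}, 171, 2018.
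\bibitem{BFP} O.~Bardou, N.~Frikha, and G.~Pag\`es. Computing VaR and CVaR using stochastic approximation and adaptive unconstrained importance sampling. \emph{Monte Carlo Methods Appl.}, 15, 2009.
\bibitem{AKLMU} W.~Asness, B.~Keith, B.~Lazarov, A.~Malandii, and S.~Uryasev. Exponential adaptive smoothing and importance sampling for optimization of the conditional value-at-risk. arXiv:2606.11515.
\bibitem{LM} H.~Lam and W.~Meesena. Safe start: Configuring optimization algorithms for decision-making under extreme risks. arXiv:2608.09872.
\bibitem{DMS} A.~Deo, K.~Murthy, and T.~Sarker. Combining retrospective approximation with importance sampling for optimising conditional value at risk. arXiv:2206.12835.
\bibitem{NS} A.~Nemirovski and A.~Shapiro. Scenario approximations of chance constraints. In \emph{Probabilistic and Randomized Methods for Design under Uncertainty}. Springer, 2006.
\bibitem{LV} L.~Lov\'asz and S.~Vempala. Fast algorithms for logconcave functions: Sampling, rounding, integration and optimization. \emph{FOCS}, 2006.
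\bibitem{BDM} N.~Brosse, A.~Durmus, and \'E.~Moulines. Normalizing constants of log-concave densities. \emph{Electron. J. Stat.}, 12, 2018.
\bibitem{GLL} R.~Ge, H.~Lee, and J.~Lu. Estimating normalizing constants for log-concave distributions: Algorithms and lower bounds. \emph{STOC}, 2020.
\bibitem{Giles} M.~B. Giles. Multilevel Monte Carlo path simulation. \emph{Oper. Res.}, 56, 2008.
\bibitem{GoLL} S.~Gopi, Y.~T. Lee, and D.~Liu. Private convex optimization via exponential mechanism. \emph{COLT}, 2022.
\bibitem{ACJJS} H.~Asi, Y.~Carmon, A.~Jambulapati, Y.~Jin, and A.~Sidford. Stochastic bias-reduced gradient methods. \emph{NeurIPS}, 2021.
\bibitem{SL} R.~Shen and Y.~T. Lee. The randomized midpoint method for log-concave sampling. \emph{NeurIPS}, 2019.
\bibitem{BGL} D.~Bakry, I.~Gentil, and M.~Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.
\bibitem{Verdu} S.~Verd\'u. Mismatched estimation and relative entropy. \emph{IEEE Trans. Inform. Theory}, 56, 2010.
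\bibitem{McCann} R.~J. McCann. A convexity principle for interacting gases. \emph{Adv. Math.}, 128, 1997.
\bibitem{DMM} A.~Durmus, S.~Majewski, and B.~Miasojedow. Analysis of Langevin Monte Carlo via convex optimization. \emph{J. Mach. Learn. Res.}, 20, 2019.
\bibitem{LST} Y.~T. Lee, R.~Shen, and K.~Tian. Structured logconcave sampling with a restricted Gaussian oracle. \emph{COLT}, 2021.
\bibitem{AT} J.~M. Altschuler and K.~Talwar. Resolving the mixing time of the Langevin algorithm to its stationary distribution for log-concave sampling. \emph{COLT}, 2023.
\bibitem{AGS} L.~Ambrosio, N.~Gigli, and G.~Savar\'e. \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}. Birkh\"auser, 2nd edition, 2008.
\bibitem{Prekopa} A.~Pr\'ekopa. On logarithmic concave measures and functions. \emph{Acta Sci. Math. (Szeged)}, 34, 1973.
\bibitem{KL} R.~M. Karp and M.~Luby. Monte-Carlo algorithms for enumeration and reliability problems. \emph{FOCS}, 1983.
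\bibitem{BLNR} A.~Belloni, T.~Liang, H.~Narayanan, and A.~Rakhlin. Escaping the local minima via simulated annealing: Optimization of approximately convex functions. \emph{COLT}, 2015.
\bibitem{Polyak} B.~T. Polyak. A general method of solving extremum problems. \emph{Soviet Math. Dokl.}, 8, 1967.
\bibitem{LZ} G.~Lan and Z.~Zhou. Algorithms for stochastic optimization with functional or expectation constraints. arXiv:1604.03887.
\bibitem{NY} A.~Nemirovski and D.~Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\end{thebibliography}

\end{document}
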